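# $\mathcal X$–Armed Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the optimal value of one state of a Markov decision process from calls to a simulator, with no restriction on the state space or on the transitions. We construct a planner, called nested HOO, that runs a hierarchical optimistic search over the actions of every state it meets. With $K$ actions and horizon $J$, it reaches a constant accuracy with $(CK)^J$ calls, where $C$ is an absolute constant, while $K^J/2$ calls are necessary. With a discount factor $\gamma\ge1/2$, the exponent of $1/\varepsilon$ in the sample complexity lies between $\ln K/\ln(1/\gamma)$ and $\ln(CK)/\ln(1/\gamma)$. Up to the value of $C$, this closes the gap left by Kearns, Mansour and Ng. We also prove that the exponent exceeds $2$ for every $\gamma$, so that for small $\gamma$ closed-loop planning is polynomially harder than open-loop planning. The sample complexity stays polynomial for continuous action spaces with boundedly many near-optimal cells per scale. Finally, our bound implies that public-coin interactive proofs with logarithmic prover communication exist only for languages in BPP.

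## 1 Introduction

A planner is given a state of a Markov decision process (MDP) and a simulator of its transitions. It must evaluate this state, or choose an action there, at a cost that does not depend on the number of states. When transitions are deterministic, there are $K^J$ sequences of $J$ actions to compare. When they are random, each action may depend on the states reached so far, and the planner faces $J$ nested alternations of maxima and expectations.

Kearns, Mansour and Ng [14] showed that it suffices to draw a number of successors polynomial in $J$ and $1/\varepsilon$ for every action. This overhead is paid at each level of the tree. The cost is thus $K^JJ^{O(J)}$ for fixed $K$ and $\varepsilon$, and it is quasi-polynomial in $1/\varepsilon$ in discounted problems. Their lower bound only accounts for the $K^J$ action sequences, and they asked for the gap to be closed. The same factor $J^{O(J)}$ appears in the simulation of interactive proofs by Goldreich and Håstad [11].

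We approach the question through the HOO strategy of Bubeck, Munos, Stoltz and Szepesvári [4], which was designed for bandit problems without states. HOO covers the actions by a tree and assigns an optimistic value to each cell, with a precision matched to the size of the cell. Two features of its analysis matter here. Optimism needs to be valid along one optimal branch only, and the effort spent elsewhere is governed by the number of near-optimal cells. We use them to compute a maximum at a cost linear in that number, with no logarithmic factor. This is essential, since any factor lost at one level is raised to the power $J$.

**Relation to the literature.** For finite action sets, a bound polynomial in $1/\varepsilon$ was obtained by Beck, Jentzen, Kleinberg and Kruse [1]. Like them, we treat expectations with the multilevel Monte Carlo method [10, 13]. We go further in three ways:

- **(i)** we determine the cost of one level up to an absolute constant, uniformly in $K$, $J$ and $\gamma$;
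- **(ii)** we allow continuous action spaces, under conditions of the type used in [4];
- **(iii)** we prove a new lower bound, which shows that random transitions have a real cost.

The exact value of the exponent is not determined. Section 5 gives a detailed comparison with earlier work.

**Outline.**

1. Section 2 defines the problem.
2. Section 3 describes the planner.
3. Section 4 states the assumptions, the upper bounds, the lower bounds and the application to interactive proofs.
4. Section 5 discusses the results. The proofs are in the Appendix.

## 2 Problem setup

An MDP has a state space $\mathcal S$, an action space $\mathcal X$ and a discount factor $\gamma\in(0,1]$. A *call* to the simulator at $(s,x)$ returns a fresh sample $(R,S')$ of the reward $R\in[0,1]$ and of the next state. When $j$ steps remain, the available actions form a set $\mathcal X_j\subset\mathcal X$. We let $V_0=0$ and
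$$Q_j(s,x)=\mathbb E\bigl[R+\gamma V_{j-1}(S')\bigr],\qquad V_j(s)=\sup_{x\in\mathcal X_j}Q_j(s,x).$$
These functions are assumed to be measurable, and the rewards are scaled so that $Q_j\le1$. In the *discounted problem*, $\gamma<1$, $\mathcal X_j=\mathcal X$ and $R\in[0,1-\gamma]$. We then write $V$ and $Q$ for the limits as $j\to\infty$, so that $0\le V-V_j\le\gamma^j$.

A *planner* may call the simulator at the initial state and at any state returned earlier. It has *accuracy* $\varepsilon$ if it estimates the value of the initial state with root mean square error at most $\varepsilon$.

We denote by $n_{K,J}(\varepsilon)$ the least number of calls that ensures accuracy $\varepsilon$ on all MDPs with $K\ge2$ actions, horizon $J$ and $\gamma=1$. The corresponding number for the discounted problem is $n_{K,\gamma}(\varepsilon)$. The *planning exponent* is
$$p(K,\gamma)=\limsup_{\varepsilon\to0}\frac{\ln n_{K,\gamma}(\varepsilon)}{\ln(1/\varepsilon)}.$$

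**Remark 1.** Our planner also estimates $Q$–values. Applying it $O(\ln(K/\delta))$ times to each action of the initial state and taking medians gives an $O(\varepsilon)$–optimal action with probability $1-\delta$. The upper bounds on the exponent therefore hold for action selection as well.

## 3 The nested HOO strategy

For each stage $j$ the planner receives a forest. Each node $u$ carries an action $x_u\in\mathcal X_j$ and has between $1$ and $A_j$ children. Roots have depth $0$. The other parameters are numbers $N_j\ge1$ and $\eta\in(0,1]$. We put $q=2+\eta$ and $a_j=\lceil\log_2A_j\rceil$.

The planner consists of three procedures that call one another, always with fresh randomness. Mean estimates $Q_j$, Test compares $V_j$ with a threshold, and Value estimates $V_j$. By convention, $\mathrm{Value}_0$ returns $0$.

**Procedure $\mathrm{Mean}_j(s,x,\varepsilon)$.**

1. Let $\widehat R$ be the average of $\lceil\varepsilon^{-2}\rceil$ rewards drawn at $(s,x)$. If $\varepsilon\ge2\gamma$, return $\widehat R$.
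2. Let $L$ be the least integer with $2^{-L}\le\varepsilon/(4\gamma)$. Write $\widehat V_l(s')$ for a run of $\mathrm{Value}_{j-1}(s',2^{-l})$ when $l\ge1$, and set $\widehat V_0=0$.
3. For $l=1,\dots,L$, draw $n_l=\lceil36\,\eta^{-1}2^{(2+\eta/2)(L-l)}\rceil$ successors $S'$ of $(s,x)$. Let $D_l$ be the average of $\widehat V_l(S')-\widehat V_{l-1}(S')$ over them.
4. Return $\widehat R+\gamma\sum_lD_l$, clipped to $[0,1]$.

A *reading* of a node $u$ of depth $h$ is a run of $\mathrm{Mean}_j(s,x_u,2^{-h}/4)$.

**Procedure $\mathrm{Test}_j(s,\theta,k)$.** Search the forest depth first, according to the following rules.

1. At a node of depth $h<k$, take $a_j+k-h+5$ readings. Let $U$ be their median plus $2\cdot2^{-h}$. If $U<\theta$, discard the node with its subtree. Otherwise visit its children.
2. At a node of depth $k$, take readings one at a time. A reading scores $+1$ if it is at least $\theta-2\cdot2^{-k}$, and $-1$ otherwise. Discard the node when its total score reaches $-1$.
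3. Charge $4^{h-k}$ for each reading at depth $h$. Return *high* as soon as the next reading would bring the total charge above $56N_j(a_j+1)$. Return *low* if the search ends before that.

The quantity $U$ is the counterpart of the $U$–value of HOO. Half of its bonus covers the estimation error and the other half covers the size of the cell. The test never has to certify a good action. It only tries to refute all of them, and it answers *high* when this takes too long.

**Procedure $\mathrm{Value}_j(s,\varepsilon)$.** Let $I$ be the least integer with $(3/4)^I\le\varepsilon/2$, and set $y=0$. For $i=0,\dots,I-1$:

1. Put $\ell=(3/4)^i$, and let $k$ be the least integer with $3\cdot2^{-k}\le\ell/2$.
2. Run $\mathrm{Test}_j(s,y+3\ell/4,k)$ independently $4(I-i)+1$ times. If the majority is *high*, add $\ell/4$ to $y$.

Return $y$.

**Computational complexity.** Every reading, and every term of an average, involves a call of its own. The number of elementary operations is thus proportional to the number of calls.

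## 4 Main results

### 4.1 Assumptions

**Assumptions.** For every stage $j$ and every state $s$, the following hold.

- **A1.** The forest has an infinite branch $u_0,u_1,\dots$ with $Q_j(s,x_{u_h})\ge V_j(s)-2^{-h}$ for all $h$.
- **A2.** There are at most $N_j$ roots. For each $h$, the nodes $u$ of depth $h$ with $Q_j(s,x_u)\ge V_j(s)-3\cdot2^{-h}$ have at most $N_j$ children altogether.

A1 is a smoothness condition at one maximum. In the terminology of [4], A2 says that the near-optimality dimension is zero, with a constant that is uniform over states.

**Example 1.** With $K$ actions, take $K$ infinite chains, each carrying one action. Both assumptions then hold for every MDP, with $N_j=K$ and $A_j=1$.

**Example 2.** Let $\mathcal X=[0,1]^D$. Suppose that $V_j(s)-Q_j(s,x)$ lies between $c_1\|x-x^*\|_\infty^\alpha$ and $c_2\|x-x^*\|_\infty^\alpha$, where $x^*$ may depend on $s$ and $j$. At depth $h$, use the dyadic cubes of the largest side $r\le1$ such that $c_2r^\alpha\le2^{-h}$. The assumptions hold with constants depending only on $D,\alpha,c_1,c_2$.

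### 4.2 Upper bound for nested HOO

**Theorem 2 (Sample complexity of nested HOO).** There is an absolute constant $C_0\ge1$ with the following property. Assume A1 and A2, and define
$$\Lambda_j=C_0\,\eta^{-2}N_j\log_2(2A_j),\qquad B_0=0,\qquad B_j=\Lambda_j\,(1+\gamma^qB_{j-1}).$$
Then, for all $j$, $s$ and $\varepsilon\in(0,1]$, $\mathrm{Value}_j(s,\varepsilon)$ has accuracy $\varepsilon$ and makes at most $B_j\varepsilon^{-q}$ calls. In particular, $B_J\le\prod_{j\le J}(2\Lambda_j)$.

No contraction is required. The accuracy requested from the next stage is finer by a constant factor. Since $q$ does not change from one stage to the next, this only multiplies the cost by a constant.

### 4.3 Assumptions on the optimal $Q$–function only

In the discounted problem it is more natural to constrain $Q$ than all the functions $Q_j$. Consider a single tree whose nodes carry actions and have between $1$ and $A$ children, where $A\ge2$. Each node counts as its own descendant. Write $\Delta_s(u)=V(s)-Q(s,x_u)$.

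**Assumptions.** For every state $s$, the following hold.

- **A1'.** Each depth $h$ contains a node with $\Delta_s(u)\le2^{-h}$. Moreover, $\Delta_s(u')\le2\Delta_s(u'')+2^{-h}$ whenever $u'$ and $u''$ descend from the same node of depth $h$.
- **A2'.** Each depth $h$ contains at most $N$ nodes with $\Delta_s(u)\le2\cdot2^{-h}$.

A1' follows from the weak Lipschitz condition of [4] when the cells of depth $h$ cover $\mathcal X$ and have diameter at most $2^{-h}$.

**Theorem 3 (General action spaces).** Under A1' and A2', accuracy $\varepsilon\in(0,1]$ can be reached in the discounted problem with $(2/\varepsilon)^p$ calls, where, for an absolute constant $C$,
$$p=\frac{C}{1-\gamma}\Bigl(\ln N+\ln A\,\ln\frac2{1-\gamma}\Bigr).$$

Without A2' no polynomial bound is possible; see the end of Section A.3.

### 4.4 Minimax bounds for finite action sets

**Theorem 4 (Cost of one level).** There is an absolute constant $C$ such that, for all $K\ge2$, $J\ge1$ and $\varepsilon\le1/4$,
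$$\tfrac12K^J\le n_{K,J}(\varepsilon)\le(CK)^J\varepsilon^{-3}.$$
Moreover, for all $\gamma\in(0,1)$ and $\eta\in(0,1]$,
$$\frac{\ln K}{\ln(1/\gamma)}\le p(K,\gamma)\le\max\Bigl\{2+\eta,\ \frac{\ln(CK/\eta^2)}{\ln(1/\gamma)}\Bigr\}.$$

The two lower bounds are those of [14]. When the planner only has to compete with fixed sequences of actions, the exponent is $\max\{2,\ln K/\ln(1/\gamma)\}$, as shown by Bubeck and Munos [3]. One might expect $C$ and $\eta$ to be artifacts, and the same formula to hold here. The next result shows that it does not.

**Theorem 5 (The Monte Carlo rate is never attained).** For all $K\ge2$ and $\gamma\in(0,1)$,
$$p(K,\gamma)\ge2+\frac1{\lceil7000/(K\gamma^2)\rceil+\log_2(4/\gamma)}.$$
For fixed $K\ge2$ and $J\ge3$, one has $n_{K,J}(\varepsilon)=\Omega\bigl(\varepsilon^{-2}\ln^{J-2}(1/\varepsilon)\bigr)$ as $\varepsilon\to0$.

### 4.5 Application to interactive proofs

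Consider an interactive proof with a polynomial-time verifier, completeness $2/3$ and soundness $1/3$. On inputs of length $n$, the prover sends $m$ messages of prescribed positive lengths, $b$ bits in total. The messages of the verifier may be long.

**Theorem 6 (Laconic provers).** If the proof system has public coins, its language can be decided with bounded error in probabilistic time $2^{b+O(m)}\mathrm{poly}(n)$. If it has private coins, the same holds with an NP oracle.

Since $m\le b$, the languages with public-coin proofs in which the prover sends $O(\log n)$ bits are exactly those of BPP, whatever the number of rounds.

## 5 Discussion

### 5.1 The regimes of the planning exponent

- **Long horizons.** For $\gamma\ge1/2$, the exponent is of order $(\ln K)/(1-\gamma)$, with absolute constants.
- **Many actions.** The ratio of $p(K,\gamma)$ to $\ln K/\ln(1/\gamma)$ tends to $1$ as $K\to\infty$, uniformly over $\gamma\ge1/2$.
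- **Strong discounting.** If $CK\gamma^2\le1$, the choice $\eta=\gamma\sqrt{CK}$ gives $2<p(K,\gamma)\le2+\gamma\sqrt{CK}$.

We do not know the exact order of $p-2$ in the last regime. Nor do we know whether $n_{K,J}(1/4)=K^{J+o(J)}$ for fixed $K$.

### 5.2 Relation to previous works

- The multilevel scheme of [1] is the closest earlier work. Its analysis rests on a contraction, which requires a number of repetitions per level that grows with $K$ and $1/(1-\gamma)$. It does not identify the optimal exponent and does not cover continuous actions.
- Syed and Wang [17] reach a cost $\varepsilon^{-2-\eta}$ for Lipschitz nested expectations of a fixed depth. Our upper bound concerns the dependence on the depth and on the number of actions. Theorem 5 shows that a cost $O(\varepsilon^{-2})$ is impossible in general.
- The worst-case exponents of the optimistic planners in [12, 18] depend on the number of successor states. Ours does not.
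- HOO was placed at the nodes of a search tree by Mansley, Weinstein and Littman [15], and a variant was analyzed by Mao et al. [16]. To our knowledge, Theorem 3 is the first bound polynomial in $1/\varepsilon$ for closed-loop discounted planning under assumptions of this type.
- Goldreich and Håstad [11] proved the statements of Theorem 6 with time $2^{O(b\log b)}\mathrm{poly}(n)$, by sampling the game tree. A version for public coins with exponent $O(b+m\log m)$ appears in [5]. The reduction to a game tree is theirs. What is new is the removal of the logarithm.

Two further ingredients are borrowed. The recursive use of multilevel differences comes from the multilevel Picard method [6]. The idea of avoiding a union bound when maximizing noisy quantities goes back to [7, 9].

## A Proofs

### A.1 Proof of Theorem 2

We say that a procedure has *weight* $B$ if, for all its inputs and all $\varepsilon\in(0,1]$, it has root mean square error at most $\varepsilon$ and makes at most $B\varepsilon^{-q}$ calls. The proof rests on three lemmas. We drop the index $j$ from $N_j$, $A_j$ and $a_j$. Below, $C_1$ and $C_2$ are absolute constants.

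**Lemma 7.** If $\mathrm{Value}_{j-1}$ has weight $B$, then $\mathrm{Mean}_j$ has weight $C_1\eta^{-2}(1+\gamma^qB)$.

**Proof.** The estimate $\widehat R$ has error at most $\varepsilon/2$ and costs at most $2\varepsilon^{-2}$ calls. If $\varepsilon\ge2\gamma$, the neglected term is at most $\gamma\le\varepsilon/2$ and we are done.

Otherwise, the expectations of the $D_l$ telescope to $\mathbb E\,\widehat V_L(S')$, which is within $2^{-L}$ of $\mathbb E\,V_{j-1}(S')$. By the triangle inequality, $\widehat V_l(S')-\widehat V_{l-1}(S')$ has $L^2$–norm at most $3\cdot2^{-l}$. Since $\sum_{i\ge0}2^{-\eta i/2}\le4/\eta$, independence gives
$$\operatorname{Var}\sum_lD_l\le\sum_{l=1}^L\frac{9\cdot4^{-l}}{n_l}\le\frac\eta4\,4^{-L}\sum_{l=1}^L2^{-\eta(L-l)/2}\le4^{-L}.$$
The total error is therefore at most $\varepsilon/2+\gamma\sqrt2\,2^{-L}\le\varepsilon$. Clipping does not increase it.

Finally, $2^L\le8\gamma/\varepsilon$, so the number of calls made in step 3 is at most
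$$\sum_ln_l(1+2B\,2^{ql})\le\frac{37}\eta(1+2B)\,2^{qL}\sum_l2^{-\eta(L-l)/2}\le\frac{148}{\eta^2}(1+2B)\Bigl(\frac{8\gamma}\varepsilon\Bigr)^q.\qquad\blacksquare$$

**Lemma 8.** Assume A1 and A2, and let $\mathrm{Mean}_j$ have weight $B$. Then $\mathrm{Test}_j(s,\theta,k)$ makes at most $56N(a+1)B\,(4\cdot2^k)^q$ calls. If $V_j(s)\ge\theta$, it returns *high* with probability at least $7/8$. If $V_j(s)<\theta-3\cdot2^{-k}$, it returns *low* with probability at least $7/8$.

**Proof.** A reading at depth $h\le k$ costs at most $B(4\cdot2^h)^q\le B(4\cdot2^k)^q\,4^{h-k}$ calls. The first claim follows from the limit on the total charge.

For the other claims, we draw all readings in advance and let the search run with no limit on the charge. By Chebyshev's inequality, a reading at depth $h$ errs by more than $2^{-h}$ with probability at most $1/16$. A median of $m$ readings does so with probability at most $2^m16^{-m/2}=2^{-m}$.

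Suppose first that $V_j(s)\ge\theta$, and consider the branch given by A1. For $h<k$, an accurate median at $u_h$ yields
$$U\ge Q_j(s,x_{u_h})+2^{-h}\ge\theta.$$
Hence one of $u_0,\dots,u_{k-1}$ is discarded with probability at most $\sum_{i\ge1}2^{-i-5}=1/32$. At $u_k$, each score is $+1$ with probability at least $15/16$, so the total ever reaches $-1$ with probability at most $1/15$. Outside these two events the search never ends, and the answer is *high*. It remains to note that $1/32+1/15<1/8$.

Suppose now that $V_j(s)<\theta-3\cdot2^{-k}$. Let $v_h$ be the expected number of nodes of depth $h$ none of whose strict ancestors is discarded. A node of depth $h<k$ with $Q_j(s,x_u)<V_j(s)-3\cdot2^{-h}$ is discarded whenever its median is accurate. It thus survives with probability at most $1/(2A)$, independently of its ancestors. By A2,
$$v_0\le N,\qquad v_{h+1}\le N+v_h/2,$$
so that $v_h\le2N$ for all $h\le k$. At depth $k$, each score is $-1$ with probability at least $15/16$, so a node receives at most $8/7$ readings on average. The expected total charge is therefore at most
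$$2N\Bigl(\sum_{i\ge1}(a+i+5)4^{-i}+\frac87\Bigr)\le7N(a+1).$$
Markov's inequality concludes the proof. $\blacksquare$

**Lemma 9.** Assume A1 and A2. If $\mathrm{Mean}_j$ has weight $B$, then $\mathrm{Value}_j$ has weight $C_2N(a+1)B$.

**Proof.** The successive intervals $[y,y+\ell]$ are nested, and the first is $[0,1]$. Suppose that $V_j(s)$ belongs to the interval of step $i$. If it lies in $[y+\ell/4,y+3\ell/4]$, it belongs to the next interval whatever the tests return. Otherwise Lemma 8 applies. A majority of $r$ tests then errs with probability at most $2^r8^{-r/2}$, which is at most $4^{-(I-i)}$ for $r=4(I-i)+1$.

If $V_j(s)$ is first lost at step $i$, the final error is at most $(3/4)^i$. The mean square error is thus at most
$$\Bigl(\frac9{16}\Bigr)^I+\sum_{i<I}\Bigl(\frac9{16}\Bigr)^i4^{-(I-i)}\le2\Bigl(\frac9{16}\Bigr)^I\le\varepsilon^2.$$
At step $i$ we have $2^k\le12(4/3)^i$. The number of calls is therefore at most
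$$56N(a+1)B\,48^q\sum_{i<I}\bigl(4(I-i)+1\bigr)(4/3)^{qi}.$$
Since $(4/3)^I\le8/(3\varepsilon)$ and $2<q\le3$, this is at most $C_2N(a+1)B\varepsilon^{-q}$. $\blacksquare$

**Proof (of Theorem 2).** $\mathrm{Value}_0$ has weight $0$. We apply Lemmas 7 and 9 in turn, and use $a_j+1\le2\log_2(2A_j)$. $\blacksquare$

### A.2 Proof of Theorem 3

**First step.** We bound the number of nodes of depth $k$ that have a descendant with $\Delta_s\le2^{i-k}$, where $i\ge0$ is an integer. If $k>i$, A1' shows that their ancestors at depth $k-i-1$ satisfy $\Delta_s\le2\cdot2^{-(k-i-1)}$. By A2' there are then at most $NA^{i+1}$ such nodes. For $k\le i$ this bound is trivial.

**Second step.** We restrict the action sets. Let $\beta=(1+\gamma)/2$ and $b=\lceil\log_2(2/(1-\gamma))\rceil$. Define the integer $h_j$ by $2^{-h_j-1}<\beta^j\le2^{-h_j}$, and put $k_j=h_j+b+1$. Let $\mathcal X_j$ consist of the actions carried at depth $k_j$, and let $Q_j,V_j$ be the corresponding values. By A1',
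$$\|V-V_j\|_\infty\le\gamma\|V-V_{j-1}\|_\infty+2^{-k_j}.$$
Since $2^{-k_j}\le\beta^j(1-\gamma)/2$, induction gives
$$0\le V-V_j\le\beta^j,\qquad0\le Q-Q_j\le\beta^j.$$

**Third step.** We build the forest of stage $j$. Its nodes of depth $h$ are the nodes of the given tree at depth $\varphi(h)$, where $\varphi(h)=h+1$ for $h\le h_j-3$ and $\varphi(h)=k_j$ otherwise. The forest thus ends in chains. Each node carries the action of one of its descendants at depth $k_j$.

To check A1, let $u^*$ maximize $Q_j(s,\cdot)$ at depth $k_j$. Then $\Delta_s(u^*)\le\beta^j$. For $h\le h_j-3$, A1' shows that the action $x$ carried at depth $h$ of the branch through $u^*$ satisfies
$$V_j(s)-Q_j(s,x)\le3\beta^j+2^{-h-1}\le2^{-h}.$$
For larger $h$, this action is $x_{u^*}$ itself.

To check A2, note that $V_j(s)-Q_j(s,x)\le3\cdot2^{-h}$ implies
$$V(s)-Q(s,x)\le3\cdot2^{-h}+\beta^j\le2^{b+5-\varphi(h)}.$$
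By the first step, this concerns at most $NA^{b+6}$ nodes of depth $h$. Both $\varphi(0)$ and the increments of $\varphi$ are at most $b+3$. We may therefore take $A_j=A^{b+3}$ and $N_j=NA^{2b+9}$.

**Fourth step.** We run $\mathrm{Value}_J(s,\varepsilon/2)$ with $\eta=1$ and $J=\lceil\ln(2/\varepsilon)/\ln(1/\beta)\rceil$. Its output estimates $V(s)$ with accuracy $\varepsilon$. By Theorem 2 it makes at most $(2\Lambda)^J(2/\varepsilon)^3$ calls, where $\ln(2\Lambda)=O(\ln N+b\ln A)$. The bound $\ln(1/\beta)\ge(1-\gamma)/2$ gives the result. $\blacksquare$

### A.3 Proof of Theorem 4

**Upper bounds.** We use the forests of Example 1. The finite-horizon bound is Theorem 2 with $\eta=1$.

In the discounted problem, let $\Lambda=C_0K/\eta^2$ and $J=\lceil\ln(2/\varepsilon)/\ln(1/\gamma)\rceil$. Then $\mathrm{Value}_J(s,\varepsilon/2)$ estimates $V(s)$ with accuracy $\varepsilon$. We have $B_J=\Lambda\sum_{i<J}(\Lambda\gamma^q)^i$ and $J-1\le\ln(2/\varepsilon)/\ln(1/\gamma)$. The number of calls is thus at most
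$$\Lambda J\,(2/\varepsilon)^{\max\{q,\ \ln\Lambda/\ln(1/\gamma)\}}.$$

**Lower bounds.** We recall the argument of [14]. Take a deterministic $K$–ary tree of depth $J$. Either all rewards vanish, or one of the $K^J$ last transitions, chosen uniformly, pays $1$. A planner with accuracy $1/4$ identifies each case with probability at least $3/4$. The total variation distance between the two laws of its observations is at most $n/K^J$ after $n$ calls. Hence $n\ge K^J/2$.

In the discounted problem, make the leaves absorbing and let the chosen leaf pay $1-\gamma$ at each step. The same argument gives $n_{K,\gamma}(\gamma^J/4)\ge K^J/2$. $\blacksquare$

This construction also shows that A2' cannot be dropped from Theorem 3. Let $\mathcal X=[0,1]$, and give $K_j=\max\{1,\lfloor\gamma^{-j}/2\rfloor\}$ children to each state located $j$ steps above the leaves. If $K_j=1$, all actions lead to the only child. Otherwise split $\mathcal X$ into $K_j$ equal intervals. An action in the $i$-th interval leads to the $i$-th child with a probability given by the tent function of height one on that interval, and otherwise to a state with no reward. Then $Q(s,\cdot)$ is $1$–Lipschitz, so A1' holds for the dyadic tree. Yet accuracy $\gamma^J/4$ requires $\frac12\prod_jK_j=\gamma^{-J^2/2+O(J)}$ calls.

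### A.4 Proof of Theorem 5

We construct pairs of distributions over states that are increasingly hard to tell apart, relative to the difference of their values. At each level this difference is spread over $L$ scales. The contributions of the scales to the value add up, while a given amount of sampling is informative about essentially one scale.

**First step (hidden states).** We work with finite MDPs in which each call returns a reward and a new *token*. The token can be used in later calls but does not reveal its state.

Lower bounds in this model apply to ordinary planners. Indeed, replace every state by $T$ copies, let each transition choose a uniform copy, and relabel all states by a random permutation. The values are unchanged. Until a label repeats, the labels are distinct uniform symbols that the planner could generate itself. For a bounded number of calls, the probability of a repetition tends to $0$ as $T\to\infty$.

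Let $(P^+,P^-)$ be two distributions over states. Their *gap* is $g=\mathbb E_{P^+}V-\mathbb E_{P^-}V$. Draw a fair sign $\sigma$ and a token whose state has law $P^\sigma$. We say that the pair has *rate* $\rho$ if every adaptive exploration from this token, with a bounded random number $\tau$ of calls, satisfies
$$\mathbb E z^2\le\rho\,\mathbb E\tau,\qquad\text{where }z=\mathbb E[\sigma\mid\text{observations}].$$
Two absorbing states with rewards $1-\gamma$ and $0$ form a pair with $g=\rho=1$.

**Second step (sampling many successors).** Fix a pair with gap $g>0$ and rate $\rho$. For $|\theta|\le1/2$, put
$$P_\theta=\tfrac{1+\theta}2P^++\tfrac{1-\theta}2P^-.$$
Let $s_{a,\theta}$ be a state with no reward in which action $a$ leads to $P_\theta$ and all other actions lead to $P_0$. Since $K\ge2$,
$$V(s_{a,\theta})=\gamma\,\mathbb E_{P_0}V+\gamma g\max\{\theta,0\}/2.\tag{1}$$

Fix $a$ and an exploration started at $s_{a,\theta}$, and denote its law by $\mathbb P_\theta$. The law $\mathbb P_0$ does not depend on $a$. The $i$-th successor drawn through action $a$ has a hidden sign $\sigma_i$. Let $z_i(t)$ be its posterior mean under $\mathbb P_0$ after $t$ calls; it is $0$ until this successor is created.

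The likelihood factorizes over the subtrees of the successors. The signs are therefore independent given the observations, and each call changes at most one $z_i$. It follows that the $z_i$ are orthogonal martingales under $\mathbb P_0$, and that the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is
$$F_\theta(t)=\prod_i\bigl(1+\theta z_i(t)\bigr).$$
Put $S=\sum_iz_i$ and $W=\sum_iz_i^2$. When no time is indicated, these quantities are taken at the end of the exploration. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, at all times
$$e^{\theta S-\theta^2W}\le F_\theta\le e^{\theta S}.\tag{2}$$

Let $\tau_a$ be the number of calls made in the subtrees of these successors. We apply the definition of the rate to each successor, treating the rest of the exploration as internal randomness. This gives
$$\mathbb E_0S^2=\mathbb E_0W\le\rho\,\mathbb E_0\tau_a.\tag{3}$$
Let $M=\sup_t\sqrt{S(t)^2+W(t)}$. Doob's inequality, applied to $S$ and to each $z_i$, yields
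$$\mathbb E_0M^2\le8\rho\,\mathbb E_0\tau_a.\tag{4}$$

Finally, let $0<\theta\le1/2$. At the first time when $\sqrt{S^2+W}$ exceeds $1/\theta$, we have $|S|\le1/\theta+2$. By (2), $F_{\pm\theta}\le e^2$ at that time, so that
$$\mathbb P_{\pm\theta}(\theta M>1)\le e^2\,\mathbb P_0(\theta M>1).\tag{5}$$

**Third step (the next pair).** Let $L\ge1$ and $\theta_l=2^{-l}$. Given a sign $\sigma'$, we draw a state $s_{a,\theta}$ as follows. The action $a$ is uniform. Independently, for $l=1,\dots,L$, the parameter $\theta$ takes each of the values $\pm\theta_l$ with probability
$$\frac{1+\sigma'\theta_L/\theta_l}{4L},$$
and $\theta=0$ otherwise. This defines a new pair of distributions.

**Lemma 10.** The new pair has gap $g'=\gamma\theta_Lg/4$ and rate $\rho'=208\,\theta_L^2\rho/(LK)$.

**Proof.** By (1), each of the $L$ scales contributes $\gamma\theta_Lg/(4L)$ to the gap.

We turn to the rate. Revealing $a$ at the end of the exploration can only increase the second moment of the posterior mean of $\sigma'$. We thus fix $a$ and put $f_l=F_{\theta_l}+F_{-\theta_l}$. Given $\sigma'$, the observations have density $D+\sigma'Y$ with respect to $\mathbb P_0$, where
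$$D=\frac12+\frac1{4L}\sum_lf_l,\qquad Y=\frac{\theta_L}{4L}\sum_l\frac{f_l-2}{\theta_l}.$$
The second moment to be bounded is $\mathbb E_0[Y^2/D]$.

Call $l$ *fine* if $\theta_lM\le1$, and *coarse* otherwise. For fine $l$, (2) gives
$$2-2\theta_l^2W\le f_l\le2\cosh(\theta_lS)\le2+2\theta_l^2S^2.$$
Hence the fine scales contribute at most $2M^2\sum_{\text{fine}}\theta_l\le4M$ to $\sum_l|f_l-2|/\theta_l$. We also have $\sum_{\text{coarse}}2/\theta_l\le4M$. Therefore
$$|Y|\le\frac{\theta_L}{4L}\Bigl(8M+\sum_{\text{coarse}}\frac{f_l}{\theta_l}\Bigr),$$
and the Cauchy–Schwarz inequality gives
$$\frac{Y^2}D\le\Bigl(\frac{\theta_L}{4L}\Bigr)^2\Bigl(128M^2+4L\sum_{\text{coarse}}\frac{f_l}{\theta_l^2}\Bigr).$$
By (5),
$$\mathbb E_0\sum_{\text{coarse}}\frac{f_l}{\theta_l^2}\le2e^2\,\mathbb E_0\sum_{\text{coarse}}\theta_l^{-2}\le\frac{8e^2}3\,\mathbb E_0M^2\le20\,\mathbb E_0M^2.$$
Together with (4), this shows that
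$$\mathbb E_0[Y^2/D]\le\frac{13\,\theta_L^2}{L}\,\mathbb E_0M^2\le\frac{104\,\theta_L^2\rho}{L}\,\mathbb E_0\tau_a.$$

We now average over $a$ and use $\sum_a\tau_a\le\tau$. When $\sigma'$ is fair, $\theta=0$ has probability $1/2$, so that $\mathbb E_0\tau\le2\,\mathbb E\tau$. This gives the stated rate. $\blacksquare$

**Fourth step (from pairs to planners).** Given a pair with gap $g$ and rate $\rho$, consider the initial states $s_{1,0}$ and $s_{1,1/2}$. By (1), their values differ by $\gamma g/4$. A planner with accuracy $\gamma g/32$ identifies each of them with probability at least $15/16$, up to the vanishing loss of the first step. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of its observations is then at least $1$. If it makes $n$ calls, (2) and (3) bound this divergence by $-\mathbb E_0\ln F_{1/2}\le\rho n/4$. Thus
$$n\ge4/\rho.\tag{6}$$

**Fifth step (iteration).** Starting from $g=\rho=1$ and applying Lemma 10 $i$ times, we obtain a pair with
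$$g_i=\Bigl(\frac{\gamma2^{-L}}4\Bigr)^i,\qquad\frac{\rho_i}{g_i^2}=\Bigl(\frac{3328}{LK\gamma^2}\Bigr)^i.$$
Take $L=\lceil7000/(K\gamma^2)\rceil$. Then (6) gives
$$n_{K,\gamma}(\gamma g_i/32)\ge4\cdot2^ig_i^{-2}=4\,g_i^{-2-1/(L+\log_2(4/\gamma))}.$$
Letting $i\to\infty$ proves the first claim.

For the second claim, take $\gamma=1$, start from two states that pay $1$ or $0$ once, and let $i=J-2$. For every $L$, (6) shows that accuracy $\varepsilon_L=2^{-(L+2)(J-2)}/32$ requires $\Omega(\varepsilon_L^{-2}L^{J-2})$ calls. The sequence $(\varepsilon_L)$ is geometric and $n_{K,J}$ is monotone, so the bound extends to all small $\varepsilon$. $\blacksquare$

### A.5 Proof of Theorem 6

As in [11], we view the protocol as a game on partial transcripts. The states are the transcripts after which the prover speaks, together with an initial state that has a single action. An action is a message of the prover. A transition appends the next message of the verifier, drawn from its conditional law given the transcript. The last transition pays $1$ if the verifier accepts. With $\gamma=1$ and horizon $m+1$, backward induction shows that the value of the initial state is the largest acceptance probability that a prover can achieve.

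We use Example 1, with $N_j=2^{b_j}$ at a stage where the prover sends $b_j$ bits. By Theorem 2 with $\eta=1$, accuracy $1/12$ is reached with $2^{b+O(m)}$ calls. Comparing the estimate with $1/2$ decides the language with error probability at most $1/4$. The requested accuracies shrink by at most a constant factor per stage, so all the numbers involved are rationals with $\mathrm{poly}(b)$ bits.

With public coins, a call is simulated by tossing fresh coins. With private coins, it is simulated by drawing the coins of the verifier uniformly among those consistent with the transcript. Bellare, Goldreich and Petrank [2] show that a uniform witness of an NP relation can be generated in probabilistic polynomial time with an NP oracle, the algorithm reporting failure with probability bounded away from $1$. (An almost uniform generator was given earlier in [8].) Polynomially many attempts per call make the total failure probability negligible. $\blacksquare$
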